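# Discrete ICA without Co-occurrences: When One Word and the Document Length Identify the Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about the discrete independent component analysis (DICA) topic model when each document, including the empty ones, is reduced to its length and one of its words. With gamma intensities of a common rate, that is, under latent Dirichlet allocation, these data reveal only the average topic. We show that for a weakly open and dense set of intensity distributions they identify any number of distinct topics, with no rank or anchor condition. The topics are residues at complex zeros of the generating function of the length. This gives an estimator based on the roots of one polynomial. Under an exponential moment condition, its error bound at a simple zero depends on the intensity distributions but not on the vocabulary size or the topic matrix. For gamma-like tails with a common rate, and positive topics that are not all equal, we determine the local minimax exponent of every topic. It is half the harmonic measure of an explicit circle, evaluated at one of the zeros, or zero if the zeros do not isolate that topic.

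## 1 Introduction

Moment methods learn topics from words that occur together. For latent Dirichlet allocation (LDA) [2], triples of words suffice when the topics are linearly independent [3]. For $K$ arbitrary distinct topics, $2K-1$ words per document suffice when the Dirichlet concentration is known [4], and $2K$ are necessary and sufficient in general when it is not [5]. Podosinnikova, Bach and Lacoste-Julien [1] connected LDA to the semi-parametric DICA model by making the document length random, and estimated DICA from its second and third cumulants.

In DICA, however, the length depends on what the document is about. In this paper, we ask whether this dependence can replace co-occurrences altogether. We show that it generically can (Theorem 3.1) and give an algorithm (Theorem 4.1). For gamma-like tails and positive topics that are not all equal, we prove upper and lower bounds with the same exponent (Theorem 5.1).

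## 2 What does the length say about the topics?

**Notation.** There are $N$ independent documents, $M\ge2$ vocabulary words and $K$ topics. The topics $d_1,\dots,d_K$ lie in the probability simplex $\Delta_M$ and form the columns of $D$. We allow $K>M$. The norm $\|\cdot\|$ is Euclidean, and $e_k$ denotes a canonical basis vector.

**Discrete ICA.** The count vector $x$ of a document is generated as in [1]:

$$
\alpha_k\sim\mu_k\ \text{ independently},\qquad x_m\mid\alpha\sim\mathrm{Poisson}([D\alpha]_m)\ \text{ independently}. \tag{1}
$$

The laws $\mu=(\mu_1,\dots,\mu_K)$ of the intensities are unknown distributions on $[0,\infty)$. Put $\lambda=\sum_k\alpha_k$. Given $\alpha$, the length $L=\sum_mx_m$ is $\mathrm{Poisson}(\lambda)$, and the tokens are independent draws from $D\alpha/\lambda$. The choice $\mu_k=\mathrm{Gamma}(c_k,b)$, with rate $b$, is the gamma-Poisson (GP) model [6]. It coincides with LDA with a negative binomial length [1, 7].

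**One-word data.** We observe $(L,w)$, where $w\in\{e_1,\dots,e_M\}$ encodes one uniformly chosen token, and $w=0$ if $L=0$. Our estimators also apply to the *word-by-length table*. For each $\ell\ge0$, this table lists the number of documents of length $\ell$ and their pooled word counts.

The vector $\mathbb E(w\mid L=\ell)$ moves inside the convex hull of the topics, with unknown weights and no reason to approach a vertex. In the GP model it is the same for all $\ell\ge1$. Any identification must therefore come from the constraint that independence places jointly on this curve and on the law of $L$.

**Tails.** For $b\in[0,\infty]$, we use the condition

$$
\mathbb E\,e^{t\alpha_k}<\infty\quad\text{for all }t<b\text{ and all }k. \tag{$\mathrm T_b$}
$$

Condition $(\mathrm T_0)$ always holds. We write $R=1+b$ and $H_b=\{z\in\mathbb C:\operatorname{Re}z<R\}$.

## 3 First-order moment matching

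### 3.1 Topics as residues

For $|z|<R$, define

$$
G(z):=\mathbb E[z^L],\qquad A(z):=\mathbb E[L\,w\,z^{L-1}]=\mathbb E[x\,z^{L-1}],
$$

where empty documents contribute zero to $A$. Knowing $(G,A)$ is equivalent to knowing the law of $(L,w)$. Conditioning on $\alpha$ gives

$$
G(z)=\mathbb E\,e^{(z-1)\lambda},\qquad A(z)=\mathbb E[D\alpha\,e^{(z-1)\lambda}]. \tag{2}
$$

Under $(\mathrm T_b)$, these formulas extend $G$ and $A$ holomorphically to $H_b$. With $G_k(z):=\mathbb E\,e^{(z-1)\alpha_k}$, independence yields

$$
G=\prod_kG_k,\qquad \frac AG=\sum_k\frac{G_k'}{G_k}\,d_k. \tag{3}
$$

For a zero $\zeta\in H_b$ of $G$, let $\nu(\zeta)\in\mathbb Z_{\ge0}^K$ list the orders to which $G_1,\dots,G_K$ vanish at $\zeta$. By (3),

$$
\operatorname{Res}_{\zeta}\,(A/G)=D\,\nu(\zeta). \tag{4}
$$

We say that topic $k$ *owns* $\zeta$ if $\nu(\zeta)=e_k$. Since orders of vanishing are nonnegative integers, every simple zero of $G$ has an owner, and then

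$$
d_k=\frac{A(\zeta)}{G'(\zeta)}. \tag{5}
$$

For $0<|\zeta|<R$, this reads $d_k=\mathbb E[x\zeta^L]/\mathbb E[L\zeta^L]$. In words, weighting each document by $\zeta^L$ turns the word frequencies of the corpus into a single topic.

### 3.2 Identifiability

**Theorem 3.1.**

*(a) Assume $(\mathrm T_b)$ and that every topic owns a zero in $H_b$. Then every DICA model with the same law of $(L,w)$, whatever its intensities and finite number of topics, has $d_1,\dots,d_K$ among its topics. If the $d_k$ are distinct, $D$ is therefore identified up to permutation among models with at most $K$ topics. If $D$ has rank $K$, so is $\mu$.*

*(b) The set of $\mu$ for which every topic owns a zero in $H_0$ is open and dense in the topology of weak convergence.*

The proof is in Appendix A. The next statement explains why the GP model is an exception.

**Proposition 3.2.** *If $\alpha_1$ is infinitely divisible, $d_1$ has positive entries and $d_1\ne d_2$, then a continuum of topic matrices is compatible with the law of $(L,w)$.*

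Indeed, for small $\tau>0$, replacing $(G_1,G_2,d_1)$ by $\big(G_1^{1-\tau},\,G_2G_1^{\tau},\,(d_1-\tau d_2)/(1-\tau)\big)$ gives a valid model and leaves (3) unchanged.

Transform identities such as (2) are classical for conditional means given a sum (see, e.g., [8]). Up to a factor $z$, the ratio $A/G$ is the generalized expectation of [9] along one direction. The estimators in [9], like those in [10, 11], use second or higher derivatives of a log-transform at points where the transform does not vanish.

The closest use of zeros that we know of is by Xiao et al. [12]. They exploit the fact that the zero lines of the joint characteristic function in continuous ICA are normal to the mixing columns, and study local estimation from a known real zero. Formula (5) is the count analogue of that fact. Separating convolution factors through their zero sets is also an old idea in blind deconvolution [13]. Our contribution is to show that zeros make co-occurrences unnecessary, and that, under the assumptions of Section 5, no other feature of one-word data gives a better exponent.

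## 4 A root-finding algorithm

Assume $(\mathrm T_b)$ with $0<b<\infty$. The weight $z^L$ has finite variance in the disc $|z|<\sqrt R$. Zeros elsewhere in $H_b$ have to be reached by analytic continuation. Put

$$
s=\sqrt{bR},\qquad \varphi(z)=\frac{s-(R-z)}{s+(R-z)},\qquad \rho=\sqrt{R}-\sqrt b .
$$

The real Möbius map $\varphi$ sends $H_b$ onto the unit disc. Since $\varphi(\pm\sqrt R)=\pm\rho$, it sends $\{|z|<\sqrt R\}$ onto the concentric disc of radius $\rho$. Define

$$
\omega(r)=\begin{cases}1,&0\le r\le\rho,\\ \log r/\log\rho,&\rho\le r\le1.\end{cases} \tag{6}
$$

Between the circle $|z|=\sqrt R$ and the line $\operatorname{Re}z=R$, the function $\omega(|\varphi(z)|)$ is the harmonic measure of the circle.

---

**Algorithm 1** Residue algorithm for DICA

1. *Input:* $(L_n,y_n)_{n\le N}$, where $y_n=L_nw_n$ (or $y_n=x_n$, which requires only the word-by-length table); a value $b$ for which $(\mathrm T_b)$ holds; a search radius $r\in(0,1)$.
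2. Form $\widehat G_0(z)=\frac1N\sum_nz^{L_n}$ and $\widehat A_0(z)=\frac1N\sum_ny_nz^{L_n-1}$.
3. *Option (a), for $r<\rho$:* set $(\widehat G,\widehat A)=(\widehat G_0,\widehat A_0)$.
   *Option (b), for any $r$:* expand $(\widehat G_0,\widehat A_0)$ in powers of $\varphi$, and let $(\widehat G,\widehat A)$ be the truncation at degree $J=\lceil\log N/(2\log(1/\rho))\rceil$.
4. Find the simple roots $\widehat\zeta$ of $\widehat G$ in $\{|\varphi|\le r\}$.
5. *Output:* for each root, the Euclidean projection of $\operatorname{Re}\big(\widehat A(\widehat\zeta)/\widehat G'(\widehat\zeta)\big)$ onto $\Delta_M$.

---

The number of topics is not an input. A topic appears in the output once for each zero that it owns in the search region.

**Theorem 4.1.** *Assume $(\mathrm T_b)$ with $0<b<\infty$. Suppose that $G$ has only simple zeros in $\{|\varphi|<r\}$ and none on its boundary. With probability tending to one, the roots found by Algorithm 1 correspond one-to-one to these zeros. If topic $k$ owns such a zero $\zeta$, the corresponding output satisfies*

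$$
\|\widehat d-d_k\|=O_P\big(N^{-\omega(|\varphi(\zeta)|)/2+\eta}\big)\quad\text{for every }\eta>0 .
$$

*If $|\zeta|<\sqrt R$, the error is $O_P(N^{-1/2})$. For fixed $\mu$, these statements are uniform in $M$ and $D$.*

The proof is in Appendix B. The uniformity covers topics that are linearly dependent or arbitrarily close to each other. In comparison, the whitening analysis of [1] involves negative powers of the $K$-th singular value of $D$. In LDA, the optimal rates themselves deteriorate as topics merge [5, 14].

The price is a dependence on $\mu$. In particular, $G'(\zeta)$ is a product of $K$ factors and may be exponentially small in $K$. We do not claim sample complexity polynomial in $K$.

## 5 Optimal rates

### 5.1 The local minimax exponent

We now allow zeros to be multiple or shared. By (4), a family of zeros yields $d_k$ whenever their vectors $\nu(\zeta)$ have $e_k$ in their span. Accordingly, let

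$$
V_r=\operatorname{span}\{\nu(\zeta):G(\zeta)=0,\ |\varphi(\zeta)|\le r\},\qquad r_k=\inf\{r\in[0,1):e_k\in V_r\},
$$

with $r_k=1$ if the set is empty. Put $\omega_k=\omega(r_k)$.

Fix $(D,\mu)$ and $\varepsilon\in(0,1)$. The local minimax risk for topic $k$ is

$$
\mathcal R_k(N,\varepsilon)=\inf_{\widehat d}\ \sup_{(\widetilde D,\widetilde\mu)}\ \mathbb E_{\widetilde D,\widetilde\mu}\|\widehat d-\widetilde d_k\| .
$$

The infimum is over functions of $(L_n,w_n)_{n\le N}$. The supremum is over DICA models such that $\widetilde D$ is entrywise within $\varepsilon$ of $D$ and $(1-\varepsilon)\mu_l\le\widetilde\mu_l\le(1+\varepsilon)\mu_l$ for all $l$.

For the lower bound, $b$ must be the actual tail rate. We call a density $f$ *gamma-like with rate $b$* if, for each $\beta>b$, there is a constant $C_\beta$ such that

$$
\int_0^tf(t-y)\,e^{-\beta y}\,dy\le C_\beta f(t)\quad\text{for almost all }t>0. \tag{7}
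$$

For a $\mathrm{Gamma}(c,b)$ density, the integral divided by $f(t)$ is continuous, tends to $0$ at the origin, and tends to $1/(\beta-b)$ at infinity. So (7) holds. It then also holds for finite mixtures of these densities, and for any density within constant factors of such a mixture.

**Theorem 5.1.** *Assume $(\mathrm T_b)$ with $0<b<\infty$, and fix a topic $k$.*

*(a) For each $\eta>0$, there are $\varepsilon_0>0$ and $C$, independent of $M$ and $D$, such that*

$$
\mathcal R_k(N,\varepsilon)\le C\,N^{-\omega_k/2+\eta}\qquad\text{for all }\varepsilon\le\varepsilon_0\text{ and all }N .
$$

*If $r_k<\rho$, one can take $\eta=0$.*

*(b) Suppose also that $D$ has positive entries, and that two unequal topics have intensities with gamma-like densities of rate $b$. For each $\varepsilon\in(0,1)$ and $\eta>0$, there is $c>0$ such that*

$$
\mathcal R_k(N,\varepsilon)\ge c\,N^{-\omega_k/2-\eta}\qquad\text{for all large }N .
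$$

*If $r_k\le\rho$, one can take $\eta=0$.*

Under the assumptions of (b), there are thus three regimes:

- If $r_k<\rho$, the rate is exactly $N^{-1/2}$.
- If $\rho\le r_k<1$, the rate is polynomial, with exponent $\omega_k/2$.
- If $r_k=1$, no estimator has a polynomial rate.

The estimator in (a) integrates $\widehat A/\widehat G$ over contours chosen using the centre $\mu$ of the neighbourhood (Appendix B.3). When the zeros are simple, Algorithm 1 with a search radius above $r_k$ reaches the same exponent in probability without knowing $\mu$.

The main step is (b), proved in Appendix C. Inside the disc $\{|\varphi|<r_k\}$, a suitable combination of the $\log G_l$ is holomorphic, so the intensities behave there as if they were divisible. We approximate this combination by the transform of a signed measure, and transfer a small multiple of it from one intensity to another. The law of the length stays exactly the same, and a change of topics almost cancels the effect on the word.

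Harmonic measure is known to govern the stability of analytic continuation [15], and three-lines arguments give minimax exponents in population recovery [16]. Convolution exponentials of signed measures are familiar from quasi-infinitely divisible laws [17]. We borrow these tools.

### 5.2 Examples

**On/off topics.** Let $\alpha_k=a_k>0$ with probability $p_k\in(0,1)$, and $\alpha_k=0$ otherwise. Then $G_k$ has the simple zero

$$
\zeta_k=1+\frac{\log((1-p_k)/p_k)+i\pi}{a_k}.
$$

If no ratio $a_l/a_k$ with $l\neq k$ is an odd integer, topic $k$ owns $\zeta_k$. Any $K$ distinct topics are then identified, even over a vocabulary of two words. Since $b$ may be taken arbitrarily large, the local risk is $O(N^{-1/2})$.

**Bounded intensities.** If $\alpha_k$ is bounded and not constant, $G_k$ is entire of exponential type and is not an exponential. By Hadamard's factorization theorem, it has a zero. After almost any rescaling $(a_1\alpha_1,\dots,a_K\alpha_K)$ of $K$ such intensities, no zero is shared (Appendix A). Theorem 5.1(a), with $b$ large, then gives local risk $O(N^{-1/2})$ for every topic.

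**Perturbations of LDA.** Let $D$ have positive entries and columns that are not all equal, and take

$$
\mu_k=(1-p_k)\,\mathrm{Gamma}(c_k,b)+p_k\,\mathrm{Gamma}(c_k+3,b),
$$

with distinct $p_k\in(0,1)$. Writing $\sigma=R-z$, we have $G_k=(b/\sigma)^{c_k}\big(1-p_k+p_kb^3/\sigma^3\big)$. Its zeros in $H_b$ are $\sigma=b\kappa_ke^{\pm i\pi/3}$, where $\kappa_k=(p_k/(1-p_k))^{1/3}$. Both are owned by topic $k$, and

$$
r_k^2=\frac{s^2-sb\kappa_k+b^2\kappa_k^2}{s^2+sb\kappa_k+b^2\kappa_k^2}.
$$

So Theorem 3.1 applies however small the $p_k$ are, while $\omega_k\to0$ as $p_k\to0$. In the limit of long documents, $b\to0$, we get $\omega_k\to\min(1,\kappa_k)$. For instance, $p_k=1/9$ gives the limiting exponent $1/4$. If $c_k+3$ is replaced by $c_k+2$, there are no zeros in $H_b$, and no polynomial rate is possible.

## 6 Conclusion

For generic intensities, word frequencies as a function of document length, together with the law of the length, determine the topics of discrete ICA. LDA is an exception because gamma intensities are infinitely divisible. Under the assumptions of Theorem 5.1, the zeros of the generating function of the length and their multiplicities determine how fast each topic can be learned.

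Our results are theoretical. They rely on exact independence and on a corpus that has not been filtered by length. Whether they extend to corpora from which the shortest documents were removed remains open.

## References

[1] A. Podosinnikova, F. Bach, and S. Lacoste-Julien. Rethinking LDA: moment matching for discrete ICA. In *NIPS*, 2015.

[2] D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. *J. Mach. Learn. Res.*, 2003.

[3] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *NIPS*, 2012.

[4] D. Do, S. Chakraborty, J. Terhorst, and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

[5] V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

[6] J. Canny. GaP: a factor model for discrete data. In *SIGIR*, 2004.

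[7] W. Buntine and A. Jakulin. Discrete component analysis. arXiv:math/0604410.

[8] C. Blier-Wong. A Laplace-based perspective on conditional mean risk sharing. arXiv:2603.01434.

[9] A. Podosinnikova, F. Bach, and S. Lacoste-Julien. Beyond CCA: moment matching for multi-view models. In *ICML*, 2016.

[10] A. Yeredor. Blind source separation via the second characteristic function. *Signal Process.*, 2000.

[11] N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. In *STOC*, 2014.

[12] W. Xiao, Y. Fang, H. Chen, S. Jia, V. Calhoun, and Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

[13] R. Lane and R. Bates. Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A*, 1987.

[14] Y. Wang. Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Stat.*, 2019.

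[15] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 2020.

[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[17] A. Lindner, L. Pan, and K. Sato. On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.*, 2018.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix. Proof of Theorem 3.1

**Part (a).** For $t\ge0$, we have $\mathbb E\,e^{t\lambda}=\mathbb E(1+t)^L$. A competing model with the same law of $L$ therefore also satisfies $(\mathrm T_b)$. Its functions $G$ and $A$ agree with ours on the unit disc, hence on $H_b$.

A zero owned by topic $k$ is a simple zero of $G$, so it also has an owner in the competing model. By (5), that owner equals $d_k$. If the $d_k$ are distinct, they exhaust the topics of a competitor with at most $K$ topics.

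If $D$ has rank $K$, then (3) determines each $G_k'/G_k$ on $(-\infty,1)$. Together with $G_k(1^-)=1$, this determines the Laplace transform of $\mu_k$.

**Rescaling.** Replacing $\alpha_k$ by $a_k\alpha_k$, with $a_k>0$, moves a zero $1+t$ of $G_k$ to $1+t/a_k$ and preserves its order. Here $t\neq0$. Each factor has countably many zeros. Two rescaled factors can thus share a zero only for countably many values of $a_k/a_l$. For almost every $a\in(0,\infty)^K$, no zero is shared.

**Part (b), openness.** Weak convergence of the $\mu_k$ implies pointwise convergence of the $G_k$ on $H_0$. As $|G_k|\le1$ there, the convergence is locally uniform by Vitali's theorem. Apply Hurwitz's theorem to each factor on a small disc around a zero owned by topic $k$. Eventually the $k$-th factor has exactly one zero in that disc, counted with multiplicity, and the other factors have none.

**Part (b), density.** Consider finitely supported laws on a grid $\{h,2h,\dots\}$ with an atom at $h$. As $h>0$ varies, these laws are weakly dense. For such a law, $G_k(z)=Q(e^{h(z-1)})$, where the polynomial $Q$ has a simple zero at the origin.

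Mixing in a small mass $\varepsilon$ at $0$ replaces $Q$ by $\varepsilon+(1-\varepsilon)Q$, which has a simple zero of modulus in $(0,1)$. The new $G_k$ therefore has a simple zero in $H_0$. Do this for every $k$, and then rescale by a vector $a$ close to $(1,\dots,1)$ for which no zero is shared. ∎

## B Appendix. The upper bounds

### B.1 Estimating the generating functions

Write $F=(G,A)$ and $\widehat F=(\widehat G,\widehat A)$, and let $E_r=\sup_{|\varphi|\le r}\|\widehat F-F\|$.

**Lemma B.1.** *Assume $(\mathrm T_b)$ with $0<b<\infty$, and let $r\in(0,1)$ and $\eta>0$. With option (b), $\mathbb E E_r\le CN^{-\omega(r)/2+\eta}$. If $r<\rho$, then $\mathbb E E_r\le CN^{-1/2}$ with either option. The same constants work for all $M$, all $D$, and all intensity laws $\widetilde\mu_l\le2\mu_l$.*

*Proof.* Over this class of laws, $\mathbb E\,e^{t\lambda}$ is uniformly bounded for each $t<b$. Let $F_j$ and $\widehat F_j$ be the coefficients of $\varphi^j$ in $F$ and in $(\widehat G_0,\widehat A_0)$.

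Fix $\rho_1\in(0,\rho)$. On the circle $|\varphi|=\rho_1$, we have $|z|\le q$ for some $q\in[1,\sqrt R)$. There, $(\widehat G_0,\widehat A_0)$ is an average of $N$ independent vectors with mean $F$. Since $\|y_n\|\le L_n$, their second moments are at most

$$
\mathbb E[(1+L^2)q^{2L}]\le C\,\mathbb E(1+t)^L=C\,\mathbb E\,e^{t\lambda},\qquad\text{where } q^2<1+t<R .
$$

Cauchy's formula then gives $\mathbb E\|\widehat F_j-F_j\|\le CN^{-1/2}\rho_1^{-j}$.

Fix $\rho_2\in(r,1)$. On the circle $|\varphi|=\rho_2$, we have $\operatorname{Re}z\le1+t'$ for some $t'<b$. By (2) and $\|D\alpha\|\le\lambda$, it follows that $\|F\|\le\mathbb E[(1+\lambda)e^{t'\lambda}]\le C$ there. Hence $\|F_j\|\le C\rho_2^{-j}$, and

$$
\mathbb E E_r\le CN^{-1/2}\sum_{j\le J}(r/\rho_1)^j+C\sum_{j>J}(r/\rho_2)^j .
$$

Our choice of $J$ gives $\rho N^{-1/2}\le\rho^J\le N^{-1/2}$.

If $r<\rho$, take $\rho_1>r$ and $\rho_2>r/\rho$. Both terms are then $O(N^{-1/2})$. The same argument with $J=\infty$ covers option (a).

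If $r\ge\rho$, the bound is at most $Cr^J\big[(\rho/\rho_1)^J+\rho_2^{-J}\big]$. Here $r^J\le N^{-\omega(r)/2}$. The bracket is $O(N^\eta)$ once $\rho_1$ is close enough to $\rho$ and $\rho_2$ is close enough to $1$. ∎

### B.2 Proof of Theorem 4.1

Surround the finitely many zeros in the search region by small disjoint discs whose closures lie in its interior. On the rest of the region, $|G|$ is bounded below. When $E_r$ is below this bound, $\widehat G$ has no root outside the discs. By Rouché's theorem, it has exactly one simple root in each disc. By Lemma B.1, this event has probability tending to one.

Fix a zero $\zeta$ and a radius $r'\in(|\varphi(\zeta)|,r)$. Take the disc around $\zeta$ so small that it lies in $\{|\varphi|\le r'\}$ and that $|G(z)|\ge c|z-\zeta|$ on it. Since $|G(\widehat\zeta)|\le E_{r'}$, we get $|\widehat\zeta-\zeta|\le E_{r'}/c$.

On a smaller concentric disc, $|G'|$ is bounded below, and Cauchy's estimates give $|\widehat G'-G'|\le CE_{r'}$. They also bound $\|A'\|$ independently of $M$ and $D$. For small $E_{r'}$, it follows that

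$$
\big\|\widehat A(\widehat\zeta)/\widehat G'(\widehat\zeta)-A(\zeta)/G'(\zeta)\big\|\le CE_{r'} .
$$

Taking the real part and projecting onto $\Delta_M$ do not increase the distance to $d_k$. We conclude by (5), Lemma B.1 and Markov's inequality, with $r'$ close to $|\varphi(\zeta)|$. ∎

### B.3 Proof of Theorem 5.1(a)

If $r_k=1$, the claim holds because $\Delta_M$ has diameter $\sqrt2$. Otherwise, choose $r\in(r_k,1)$ and write $e_k=\sum_ja_j\nu(\zeta_j)$, using finitely many zeros with $|\varphi(\zeta_j)|<r$. Let $\Gamma_j$ be a small circle around $\zeta_j$ in $\{|\varphi|<r\}$, with no other zero of $G$ on or inside it.

For a model $(\widetilde D,\widetilde\mu)$ in the neighbourhood,

$$
|\widetilde G_l(z)-G_l(z)|\le\varepsilon\,G_l(\operatorname{Re}z).
$$

If $\varepsilon_0$ is small, this is at most $|G_l(z)|/2$ on every circle and for every $l$. Thus $|\widetilde G|\ge2\gamma$ on the circles, for a fixed $\gamma>0$. By Rouché's theorem, $\widetilde G_l$ has exactly $\nu_l(\zeta_j)$ zeros inside $\Gamma_j$. The argument principle and (3) give

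$$
\widetilde d_k=\sum_j\frac{a_j}{2\pi i}\oint_{\Gamma_j}\frac{\widetilde A}{\widetilde G}\,dz .
$$

Define $\widehat d$ by substituting $(\widehat G,\widehat A)$ from option (b), taking the real part and projecting onto $\Delta_M$. If $|\widehat G|<\gamma$ somewhere on the circles, output a fixed point of $\Delta_M$ instead.

Let $E_r$ be the error relative to $(\widetilde G,\widetilde A)$. If $E_r\le\gamma$, the two integrands differ by at most $CE_r$, because $\widetilde A$ is uniformly bounded on the circles. If $E_r>\gamma$, the loss is at most $\sqrt2\le\sqrt2E_r/\gamma$. So the risk is at most $C\,\mathbb E E_r$. Apply Lemma B.1 with $r$ close to $r_k$. ∎

## C Appendix. Proof of Theorem 5.1(b)

Let $p(\ell,m)=\mathbb P(L=\ell,w=e_m)$ for $\ell\ge1$, and let $d_{\min}>0$ be the smallest entry of $D$.

We use Le Cam's two-point bound in the following form. If the laws of $(L,w)$ under two models have $\chi^2$-divergence at most $C_0/N$, then every estimator has risk at least

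$$
\tfrac14e^{-C_0}\|\widetilde d_k-d_k\| \tag{8}
$$

under one of them. This follows from $\mathrm{KL}\le\chi^2$ and from $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, applied to the $N$-fold products [18, Chapter 2].

### C.1 The case $r_k\le\rho$

Keep $\mu$, and move mass $N^{-1/2}$ from one entry of $d_k$ to another. This is admissible for large $N$. It changes each $p(\ell,m)$ by a relative amount at most $N^{-1/2}/d_{\min}$ and leaves $\mathbb P(L=0)$ unchanged. Thus $\chi^2\le1/(Nd_{\min}^2)$, and (8) gives $\mathcal R_k\ge cN^{-1/2}$.

### C.2 A holomorphic logarithm

From now on, $r_k>\rho$. Label the two topics in the hypothesis $1$ and $2$; the topic $k$ may be one of them. Fix $\theta>1$ and radii $\rho\theta<r<r'<r_k$. Let $J$ be as in Algorithm 1. Constants may depend on these fixed choices and on $(D,\mu,\varepsilon)$, but not on $N$.

Since $e_k\notin V_{r'}$, there is $v\in\mathbb R^K$ with $v\perp V_{r'}$ and $v_k=1$. Put

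$$
g=(G_l'/G_l)_{l\le K},\qquad h=v^\top g .
$$

In the disc $\{|\varphi|<r'\}$, the function $h$ has at most simple poles, with residues $v^\top\nu(\zeta)=0$. So it is holomorphic there. It is also real on the real axis. It therefore has a primitive $\sum_{j\ge1}h_j\varphi^j$ with real coefficients satisfying $|h_j|\le Cr^{-j}$. Define

$$
P(z)=\sum_{j=1}^Jh_j\big(\varphi(z)^j-\varphi(1)^j\big),\qquad\text{so that }P(1)=0 .
$$

Choose $R_2>\sqrt R$ such that the closed disc $|z|\le R_2$ lies in $\{|\varphi|<\rho\theta\}$. In particular, $R_2<R$. The maximum of $|\varphi|$ on this disc is strictly below $\rho\theta$, so termwise differentiation gives

$$
|P'(z)-h(z)|\le C(\rho\theta/r)^J\qquad\text{for }|z|\le R_2. \tag{9}
$$

### C.3 New intensities

Call $\int e^{(z-1)y}\chi(dy)$ the *transform* of a signed measure $\chi$ on $[0,\infty)$. Put $\sigma=R-z$, so that $\varphi=(s-\sigma)/(s+\sigma)$. By partial fractions, $\varphi^j$ is the transform of $(-1)^j\delta_0+e^{-by}q_j(y)\,dy$, where

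$$
q_j(y)=\operatorname{Res}_{\sigma=-s}\Big[\Big(\frac{s-\sigma}{s+\sigma}\Big)^je^{\sigma y}\Big]
$$

is real. We compute this residue on the circle $|s-\sigma|=\theta|s+\sigma|$. That circle encloses $-s$ and lies in $\operatorname{Re}\sigma\le-\kappa$, with $\kappa=s(\theta-1)/(\theta+1)>0$. Hence $|q_j(y)|\le C\theta^je^{-\kappa y}$.

Summing over $j$, we find that $P$ is the transform of a real signed measure $\xi$ with

$$
|\xi|\le C\Lambda\,\big(\delta_0+e^{-(b+\kappa)y}dy\big),\qquad\Lambda:=(\theta/r)^J .
$$

Let $f_1$ and $f_2$ be the densities of $\alpha_1$ and $\alpha_2$. By (7), $f_l*|\xi|\le C_1\Lambda f_l$ for $l=1,2$. By induction, $f_l*|\xi|^{*j}\le(C_1\Lambda)^jf_l$. Set

$$
\tau=\frac{\log(1+\varepsilon)}{C_1\Lambda},\qquad
\widetilde f_1=\sum_{j\ge0}\frac{\tau^j}{j!}f_1*\xi^{*j},\qquad
\widetilde f_2=\sum_{j\ge0}\frac{(-\tau)^j}{j!}f_2*\xi^{*j}.
$$

Both series converge absolutely, and

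$$
|\widetilde f_l-f_l|\le(e^{C_1\Lambda\tau}-1)f_l=\varepsilon f_l .
$$

By Fubini's theorem, their transforms on $H_b$ are $G_1e^{\tau P}$ and $G_2e^{-\tau P}$. Since $P(1)=0$, both have total mass one. They are thus probability densities in the required neighbourhood.

We leave the other intensities unchanged. Then $\widetilde G=G$, and with $u=e_1-e_2\in\mathbb R^K$,

$$
\widetilde g=g+\tau P'u. \tag{10}
$$

### C.4 New topics

Define

$$
\widetilde D=D-\frac{\tau}{1+\tau v^\top u}\,(d_1-d_2)v^\top .
$$

Its columns sum to one. Since $\tau\to0$, for large $N$ they are positive and within $\varepsilon$ of those of $D$. Since $v_k=1$ and $d_1\ne d_2$,

$$
\|\widetilde d_k-d_k\|\ge c\,\tau. \tag{11}
$$

Direct multiplication gives $D=\widetilde D(I+\tau uv^\top)$. Hence $A=G\,Dg=G\,\widetilde D(g+\tau hu)$. Subtracting this from $\widetilde A=G\,\widetilde D\widetilde g$ and using (10), we obtain

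$$
\widetilde A-A=\tau\,G\,(P'-h)\,\widetilde Du .
$$

By (9) and the definition of $\tau$,

$$
\|\widetilde A(z)-A(z)\|\le C\rho^J\le CN^{-1/2}\qquad\text{for }|z|\le R_2. \tag{12}
$$

### C.5 The divergence between the two models

The coefficient of $z^{\ell-1}$ in $A$ is $\ell\,p(\ell,\cdot)$. By (12) and Cauchy's estimate,

$$
\|\widetilde p(\ell,\cdot)-p(\ell,\cdot)\|\le CN^{-1/2}R_2^{-\ell}.
$$

The probability of an empty document is $G(0)$ under both models.

It remains to bound $p$ from below. Choose $\beta>b$ with $1+\beta<R_2^2$. By (7), the law of $\alpha_1$ dominates a constant multiple of the law of $\alpha_1+Z$, where $Z$ is an independent exponential variable of rate $\beta$. Adding $Z$ to $\alpha_1$ adds an independent geometric variable to the length. Therefore

$$
p(\ell,m)\ge d_{\min}\,\mathbb P(L=\ell)\ge c\,G(0)\,\beta\,(1+\beta)^{-\ell-1},
$$

where $G(0)=\mathbb E\,e^{-\lambda}>0$. Consequently,

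$$
\chi^2=\sum_{\ell\ge1}\sum_m\frac{(\widetilde p(\ell,m)-p(\ell,m))^2}{p(\ell,m)}
\le\frac CN\sum_{\ell\ge1}\Big(\frac{1+\beta}{R_2^2}\Big)^{\ell}\le\frac{C_0}N .
$$

By (8) and (11), for large $N$,

$$
\mathcal R_k(N,\varepsilon)\ge c\,(r/\theta)^J\ge c'\,N^{-\omega(r/\theta)/2}.
$$

We may choose $r$ close to $r_k$ and $\theta$ close to $1$, so that $\omega(r/\theta)\le\omega_k+2\eta$. This proves the theorem. ∎
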